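# The Gap Without the Inverse: VAEs Perform Independent Mechanism Analysis with Non-Invertible Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational autoencoders (VAEs) maximize the evidence lower bound (ELBO), whose gap to the log-likelihood acts as a regularizer. Reizinger et al. showed that, as the decoder noise vanishes, this gap tends to the contrast of independent mechanism analysis (IMA). Their decoder must be a $C^2$ bijection between spaces of equal dimension. We determine the exact limit without assuming equal dimensions, injectivity, full rank or smoothness. The result covers all ReLU, tanh and GELU networks, at almost every observation they generate. The limit adds to the IMA contrast a penalty for ambiguous preimages. It is finite exactly when the noiseless posterior gives mass to an axis-parallel subspace, possibly a point, on which the decoder is constant. We also find the limit for arbitrary factorized encoders, where a different contrast appears. Finally, we obtain the sharp convergence rate for regular decoders, which corrects the remainder in the original theorem.

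## 1 Introduction

A VAE [1] is trained on a lower bound for its log-likelihood. Two decoders with the same likelihood can have different bounds, so the gap influences which representation is learned. Reizinger et al. [2, Thm. 1] identified this gap for near-deterministic decoders as the IMA contrast [3], which penalizes non-orthogonal Jacobian columns.

Their theorem requires a $C^2$ bijection of $\mathbb R^d$ with a $C^2$ inverse, and they leave unequal dimensions open. Practical decoders also have kinks, send different latents to the same output, and ignore some latents. These features can change the answer. Under a standard Gaussian prior, the decoders $\sqrt2z_1$ and $z_1+z_2$ have identical likelihoods. The first has zero gap, while the gap of the second diverges.

Our **contributions** are the following:

- We prove self-consistency of the encoder when the decoder has no inverse (§3.1).
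- We compute the limiting gap for a class of Lipschitz decoders that contains the standard networks, and characterize when it vanishes. This also confirms a conjecture of [2] on isotropic encoders (§3.2).
- We compute the limit for arbitrary factorized encoders (§3.3).
- We give the sharp rate in the regular case, and show that our one geometric assumption cannot be dropped (§3.4).

## 2 Background

**Variational autoencoders.** Let $z\sim p_0$ on $\mathbb R^d$ and $y\mid z\sim\mathcal N(f(z),\gamma^{-2}I_D)$. Write $p_\gamma$ for the marginal density and $\rho_{\gamma,y}$ for the posterior. An encoder distribution $q$ has ELBO equal to $\log p_\gamma(y)-\mathrm{KL}(q\|\rho_{\gamma,y})$. As in [2], $\mathrm{ELBO}^*_\gamma$ is the supremum over diagonal Gaussians $q=\mathcal N(\mu,\operatorname{diag}\sigma^2)$. The *gap* is
$$G_\gamma(y)=\log p_\gamma(y)-\mathrm{ELBO}^*_\gamma(y).$$

**The IMA contrast.** For a matrix $J$ with linearly independent columns $J_k$, let
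$$c_{\rm IMA}(J)=\sum_k\log|J_k|-\tfrac12\log\det(J^\top J).$$
By Hadamard's inequality this is nonnegative, and it vanishes exactly when the columns are orthogonal. It was introduced in [3]; for rectangular matrices see [2, Appx. A.4] and [4]. Empty products and determinants equal one.

**The deterministic limit.** Suppose that $D=d$, that $f$ and $f^{-1}$ are $C^2$ with bounded first and second derivatives, and that $p_0$ is a sufficiently regular log-concave product. Theorem 1 of [2] states that
$$G_\gamma(x)=c_{\rm IMA}\big(Df(f^{-1}(x))\big)+O(\gamma^{-2}).\tag{1}$$
It also gives the optimal variances up to $O(\gamma^{-3})$.

## 3 Theory

The dimensions $d$ and $D$ are arbitrary. Proofs are in Appx. B.

**Assumption 1.**

1. The prior is $p_0(z)=\prod_km_k(z_k)$, where each density $m_k$ is continuous, positive and bounded, and $-\log m_k(t)\le C(1+t^2)$.
2. The decoder $f:\mathbb R^d\to\mathbb R^D$ is Lipschitz.
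3. For each $r$, some countable union $M_r$ of $r$-dimensional $C^1$ submanifolds of $\mathbb R^D$ contains $f(z)$ for almost every $z$ with $\operatorname{rank}Df(z)=r$.

Item 3 is automatic for $r=\min(d,D)$. Items 2 and 3 hold for every feedforward network whose activations are Lipschitz and real analytic off a finite set, whatever its weights (Appx. A.1).

Let $P$ be the law of $f(z)$, and let $\pi_x$ be the conditional law of $z$ given $f(z)=x$. Write $\mathrm{vol}(z)$ for the product of the nonzero singular values of $Df(z)$, and $\mathcal H^r$ for Hausdorff measure. By Appx. A.2, $P$-almost every $x$ has a dimension $r=r(x)$ and an $\mathcal H^r$-density $p(x)\in(0,\infty)$, with
$$\pi_x(dz)=\frac{p_0(z)}{p(x)\,\mathrm{vol}(z)}\,\mathcal H^{d-r}(dz)\quad\text{on }\{z\in f^{-1}(x):\operatorname{rank}Df(z)=r\}.\tag{2}$$

The following objects take the place of the inverse decoder.

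**Definition 1.** A *flat* is a set $L=\{z:z_A=a\}$ with $A\subseteq\{1,\dots,d\}$ and $a\in\mathbb R^A$. In particular, points are flats. The flat is *charged* at $x$ if $L\subseteq f^{-1}(x)$ and $\pi_x(L)>0$.

Lemma 2 shows that, for almost every $x$, each charged flat has $|A|=r(x)$ and that $Df$ exists and is constant along it. The columns indexed by $A$ form a matrix $J_L$ of full column rank, and the other columns vanish.

### 3.1 Self-consistency

**Proposition 1.** *Under Assumption 1, the following holds for $P$-almost every $x$. Let $y_\gamma=x+O(1/\gamma)$, and let $q_\gamma$ be diagonal Gaussians with $\mathrm{KL}(q_\gamma\|\rho_{\gamma,y_\gamma})$ bounded along a sequence $\gamma\to\infty$. Then there is a charged flat $\{z_A=a\}$ such that, along a subsequence,*
$$\mu_A=a+O(1/\gamma),\qquad \sigma_k\asymp1/\gamma\ \ (k\in A),\qquad \sigma_k\asymp1\ \ (k\notin A).$$

A bounded gap therefore forces a split into active and passive latents. This is the "polarized regime" assumed in [5].

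### 3.2 The self-consistent ELBO and the IMA-regularized log-likelihood

Let $\kappa_k$ be the infimum of $\mathrm{KL}(\nu\|m_k)$ over univariate Gaussians $\nu$. It is zero for a Gaussian prior. For a charged flat, put
$$\Gamma(L)=c_{\rm IMA}(J_L)-\log\pi_x(L)+\sum_{k\notin A}\kappa_k .$$

**Theorem 1 (The limiting gap).** *Under Assumption 1, for $P$-almost every $x$ and every $y_\gamma=x+O(1/\gamma)$,*
$$\log p_\gamma(y_\gamma)-\mathrm{ELBO}^*_\gamma(y_\gamma)\ \longrightarrow\ \Gamma(x):=\min_{L\text{ charged at }x}\Gamma(L),$$
*where $\min\emptyset=+\infty$.*

*Suppose that $\Gamma(x)<\infty$ and $\mathrm{KL}(q_\gamma\|\rho_{\gamma,y_\gamma})\to\Gamma(x)$. Then the flat $L$ of Proposition 1 is a minimizer. Along the corresponding subsequence, with $J=J_L$ and $J^+$ its pseudoinverse,*
$$\mu_A=a+J^+(y_\gamma-x)+o(1/\gamma),\qquad \gamma\sigma_k|J_k|\to1\ \ (k\in A),\qquad \mathrm{KL}(q_{\gamma,k}\|m_k)\to\kappa_k\ \ (k\notin A).$$

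In particular, the limit holds almost surely for the model's own samples $f(z)+\xi/\gamma$ with $\xi\sim\mathcal N(0,I_D)$. These need not lie in the image of $f$. For the bijections of [2], the only charged flat is the point $f^{-1}(x)$, and we recover the limit in (1).

**Reading the formula.** A Gaussian encoder can cover only one charged flat. It pays $-\log\pi_x(L)$ for missing the rest of the posterior, $c_{\rm IMA}$ for missing the correlations between active latents, and $\kappa_k$ for approximating the prior of each passive latent.

**Corollary 1 (Closing the gap).** *Let Assumption 1 hold, with a standard Gaussian prior and nonconstant $f$.*

*(a) For almost every $x$, the gap tends to zero if and only if one charged flat $L$ carries all of $\pi_x$ and $J_L$ has orthogonal columns.*

*(b) Let $f$ be real analytic with maximal rank $r$. If $f$ depends on more than $r$ coordinates, the gap diverges almost surely. Otherwise its limit is almost surely finite. The limit is almost surely zero if and only if $f(z)=h(z_A)$ with $|A|=r$, where $h$ is injective off a null set and $Dh$ has orthogonal columns everywhere.*

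*(c) If the encoder covariance is restricted to $\sigma^2I$, the limit for almost every $x$ is*
$$\min_{z:\ \pi_x(\{z\})>0}\Big[\frac d2\log\frac{\operatorname{tr}J^\top J}{d}-\frac12\log\det J^\top J-\log\pi_x(\{z\})\Big],\qquad J=Df(z).$$
*It vanishes exactly when $\pi_x$ is a point mass at which $f$ is conformal.*

Thus a vanishing gap forces almost sure invertibility on the active latents. Part (c) confirms the conjecture in [2, §6] that closing the gap with an isotropic encoder forces conformality.

### 3.3 Arbitrary factorized encoders

Let $G^\otimes_\gamma$ be the gap when $q$ ranges over all product densities. Such encoders can cover several preimages at once.

Call a product probability measure $q\ll\pi_x$ a *grid law* if its factors $q_k$, $k\in A$, are finitely supported for some $A$ with $|A|=r(x)$. Define
$$I(q)=\mathrm{KL}(q\|\pi_x)+\mathbb E_q\Big[\frac12\sum_{k\in A}\log\mathbb E_q\big(|\partial_kf|^2\,\big|\,z_k\big)-\log\mathrm{vol}(z)\Big].$$

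**Theorem 2.** *Under Assumption 1, for $P$-almost every $x$,*
$$G^\otimes_\gamma(x)\longrightarrow\Gamma^\otimes(x):=\inf_{q\text{ grid law}}I(q)\in[0,\infty].$$

By Jensen's inequality, the second term of $I$ is at least the average IMA contrast of the active columns. The excess arises because preimages that share a value of $z_k$ must also share an encoder variance in that coordinate.

### 3.4 Rates and sharpness

For $0<\alpha\le1$, the class $C^{1+\alpha}$ consists of maps with $\alpha$-Hölder first derivatives. For $1<\alpha\le2$, it consists of maps with $(\alpha-1)$-Hölder second derivatives.

**Theorem 3 (Sharp rate).** *Assume items 1 and 2 of Assumption 1, and let $\log p_0$ be $C^2$. Let $\mathcal F=f^{-1}(x)$ be finite and nonempty, with $\liminf_{|z|\to\infty}|f(z)-x|>0$. Suppose that, near $\mathcal F$, the decoder is $C^{1+\alpha}$ and has rank $d$. Define probability weights $w(z)\propto p_0(z)/\mathrm{vol}(z)$ on $\mathcal F$. Then*
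$$G_\gamma(x)=\min_{z\in\mathcal F}\big[c_{\rm IMA}(Df(z))-\log w(z)\big]+O(\gamma^{-\alpha}).$$
*For large $\gamma$ optimal encoders exist, and each satisfies, for some minimizer $\hat z$,*
$$\mu=\hat z+O(\gamma^{-1-\alpha/2}),\qquad \sigma_k^2=\gamma^{-2}|\partial_kf(\hat z)|^{-2}+O(\gamma^{-2-\alpha}).$$
*For every $\alpha\in(0,2]$, the exponent for the gap is optimal, already among bi-Lipschitz bijections of $\mathbb R^2$.*

For $1<\alpha<2$, our examples satisfy all the hypotheses of [2]. **The remainder in (1) is therefore false as stated**, although the limit is correct. Those hypotheses give $O(\gamma^{-1})$ and no larger exponent. With Lipschitz second derivatives the rate $O(\gamma^{-2})$ is valid, and the variance error improves from $O(\gamma^{-3})$ to $O(\gamma^{-4})$.

Item 3 of Assumption 1 cannot be removed from Theorem 1.

**Proposition 2.** *There is a $C^\infty$ bijection $f:\mathbb R\to\mathbb R$, with bounded derivatives of every positive order, such that under the standard Gaussian prior $G_\gamma(x)$ has no limit in $[0,\infty]$ on a set of positive $P$-measure.*

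## 4 Examples

The prior is standard Gaussian throughout this section.

**Folding.** For $f(z)=|z|$ the IMA contrast vanishes, but $\Gamma=\log2$ because each of the two preimages has mass $1/2$.

**Saturation.** For $f(z)=\max(z,0)$, we have $\Gamma(x)=0$ when $x>0$. The observation $x=0$ has probability $1/2$. Its preimage is a half-line, which contains no charged flat, so $\Gamma(0)=\infty$.

**Varying dimension.** Let $f(z)=(z_1,\psi(z_1)\tanh z_2)$, where $\psi$ clips to $[0,1]$. The limit vanishes for $x_1<0$, with one active latent, and for $x_1>1$, with two.

**A shared coordinate.** Let $f(z)=(\max(z_1,z_2-z_1),z_2)$. Almost every $x$ has the two preimages $(x_1,x_2)$ and $(x_2-x_1,x_2)$. Let $w$ be the mass of the second. Then
$$\Gamma^\otimes(x)=\min_{0\le\theta\le1}\Big[\theta\log\frac\theta w+(1-\theta)\log\frac{1-\theta}{1-w}+\frac12\log(1+\theta)\Big],$$
while $\Gamma(x)$ is the same minimum over $\theta\in\{0,1\}$. For $0<\theta<1$, the last term strictly exceeds the average IMA contrast $\frac\theta2\log2$.

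## 5 Limitations

**Fixed decoders.** As in [2], the decoder is fixed and the encoder is optimized separately at each observation. We do not prove convergence of jointly trained decoders, or identifiability.

**Mode of convergence.** Theorems 1 and 2 are almost-everywhere statements without a rate, and Theorem 2 is proved only at noiseless observations. For the expected gap, Fatou's lemma gives a lower bound. We do not prove a matching upper bound.

## 6 Discussion

**Relation to work on VAEs.** Lucas et al. [6] computed the gap for linear decoders. Rolinek et al. [5] and Kumar and Poole [7] derived a preference for orthogonal columns from local approximations. Allen [8] studies injective decoders through an exact stationarity identity for the encoder covariance. Building on Dai and Wipf [9], Zheng et al. [10] determine the number of active latents of a globally optimal VAE, and its loss up to $O(1)$. Theorem 1 applies to decoders that need not be optimal, and it identifies the constant term, which is where the IMA contrast appears.

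**Relation to variational asymptotics.** Lu, Stuart and Weber [11] studied Gaussian approximation of measures that concentrate at finitely many smooth nondegenerate modes. The mode-weight penalty, and the strategy of matching a lower limit with explicit test distributions, appear there. Zhang and Yang [12] obtain a constant mean-field gap for models with nonsingular Fisher information. Bhattacharya, Pati and Plummer [13] find the leading order of the ELBO for singular models in normal form. Our limits allow nonsmooth decoders, preimages that are infinite or of positive dimension, and a rank that varies with the observation. The use of Hermite orthogonality in the proof of Theorem 3 is in the spirit of Katsevich and Rigollet [14].

**Conclusion.** The connection between VAEs and IMA extends to ordinary network decoders. Besides non-orthogonal Jacobian columns, the limiting gap penalizes ambiguous preimages, and it is infinite when redundant latents are not switched off.

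# Appendix

## A Complementary notes

### A.1 Decoders that satisfy Assumption 1

For $r=D$, take $M_r=\mathbb R^D$. For $r=d$, recall that a Lipschitz map and its derivative agree with those of a $C^1$ map outside a set of arbitrarily small measure [16, §6.6]. A $C^1$ map is an embedding near each point of rank $d$, so countably many such neighbourhoods give $M_d$.

A network as in §3 is analytic on an open set of full measure. This follows by induction over its units. On each component of the current open set, a preactivation is either constant or meets the breakpoints of the activation in a relatively closed null set. On each final component, the rank is constant outside the zero set of a nonzero analytic minor, and that set is null. The constant rank theorem now gives item 3.

### A.2 The noiseless model

Let $W_r=\{z:\operatorname{rank}Df(z)=r,\ f(z)\in M_r\}$. These sets cover almost all of $\mathbb R^d$. The coarea formula for Lipschitz maps into rectifiable sets [15, 3.2.22], summed over pieces of finite measure, gives
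$$\int_{W_r}\psi\,\mathrm{vol}\,dz=\int_{M_r}\int_{W_r\cap f^{-1}(x)}\psi\,d\mathcal H^{d-r}\,d\mathcal H^r(x)$$
for Borel $\psi\ge0$. The case $r=0$ is immediate.

Hence the image $P_r$ of $p_0|_{W_r}$ has density $\int_{W_r\cap f^{-1}(x)}(p_0/\mathrm{vol})\,d\mathcal H^{d-r}$ with respect to $\mathcal H^r|_{M_r}$. Let $r(x)$ be the least $r$ with $x\in M_r$, and let $p(x)$ be the corresponding density. Since $\mathcal H^r(M_{r'})=0$ for $r'<r$, the measure $P_r$ is carried by $\{r(x)=r\}$. The same formula then yields (2).

### A.3 Facts about relative entropy

Put
$$\Phi_\gamma(q;y)=\frac{\gamma^2}2\mathbb E_q|f-y|^2+\mathrm{KL}(q\|p_0),\qquad Z_\gamma(y)=\int e^{-\gamma^2|f-y|^2/2}p_0\,dz .$$
Then $\mathrm{KL}(q\|\rho_{\gamma,y})=\Phi_\gamma(q;y)+\log Z_\gamma(y)$.

Relative entropy is jointly lower semicontinuous under weak convergence [17, Lemma 1.4.3]. Data processing gives $q(S)\log(1/\rho(S))\le\mathrm{KL}(q\|\rho)+\log2$, which transfers tightness from $\rho$ to $q$. Together these imply:

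**(K)** If $\rho_n\to\rho$ weakly and $\mathrm{KL}(q_n\|\rho_n)$ is bounded, then a subsequence of $q_n$ converges weakly to some $q$ with $\mathrm{KL}(q\|\rho)\le\limsup\mathrm{KL}(q_n\|\rho_n)$.

By normalization, (K) also holds for finite measures $\rho_n\to\rho\ne0$. We write $\chi(s)=(s^2-1)/2-\log s$, and note that $\chi(s)\ge(s-1)^2/2$.

## B Main theoretical results

In B.1–B.3, $x$ satisfies (2) and the conclusions of Lemmas 1 and 2 in Appx. C. Throughout, $\varepsilon$ is a standard Gaussian vector.

### B.1 Proofs of Proposition 1 and Theorem 1

Write $\xi=\gamma(y_\gamma-x)$, which is bounded, and $\rho_\gamma=\rho_{\gamma,y_\gamma}$. For the first two steps, fix a charged flat $L=\{z_A=a\}$. Put $J=J_L$ and $m_A=\prod_{k\in A}m_k$, and let $\xi^\perp$ be the component of $\xi$ orthogonal to the range of $J$.

**The likelihood.** By Lemma 2 there is a tube $U=\{|z_A-a|<\eta\}$ on whose closure $|f-x|\ge c|z_A-a|$. This closure meets $f^{-1}(x)$ only in $L$, so Lemma 1 gives $\rho_\gamma(U)\to\pi_x(L)$.

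Substitute $z_A=a+u/\gamma$ and apply dominated convergence, along subsequences on which $\xi$ converges. This gives
$$\Big(\frac\gamma{\sqrt{2\pi}}\Big)^r\int_Ue^{-\gamma^2|f-y_\gamma|^2/2}p_0\,dz=\frac{m_A(a)\,e^{-|\xi^\perp|^2/2}}{\sqrt{\det J^\top J}}+o(1).$$
Dividing by $\rho_\gamma(U)$, we obtain
$$\log Z_\gamma(y_\gamma)=-r\log\frac\gamma{\sqrt{2\pi}}+\log\frac{m_A(a)}{\pi_x(L)\sqrt{\det J^\top J}}-\frac{|\xi^\perp|^2}2+o(1).\tag{3}$$

**Encoders that concentrate on $L$.** Suppose that under $q$ we have $z_A=a+(t+s\odot\varepsilon)/\gamma$, where $\tau=|t|+|s|=o(\gamma)$. The remainder in Lemma 2 is uniform in the passive coordinates and is bounded by $C|z_A-a|$. Dominated convergence therefore gives
$$\gamma(f-x)=J(t+s\odot\varepsilon)+o(\tau)\quad\text{in }L^2(q).$$
Consequently,
$$\gamma^2\mathbb E_q|f-y_\gamma|^2=|J(t-J^+\xi)|^2+|\xi^\perp|^2+\sum_{k\in A}s_k^2|J_k|^2+o(1+\tau^2).$$
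For $k\in A$, continuity and quadratic growth of $\log m_k$ give
$$\mathrm{KL}(q_k\|m_k)=\log\frac\gamma{\sqrt{2\pi}}-\log s_k-\frac12-\log m_k(a_k)+o(1).$$
Combining these with (3) yields
$$\begin{aligned}\mathrm{KL}(q\|\rho_\gamma)={}&\Gamma(L)+\tfrac12|J(t-J^+\xi)|^2+\sum_{k\in A}\chi(s_k|J_k|)\\&+\sum_{k\notin A}\big(\mathrm{KL}(q_k\|m_k)-\kappa_k\big)+o(1+\tau^2).\end{aligned}\tag{4}$$

**Proof of Proposition 1.** By Lemma 1 and (K), a subsequence of $q_\gamma$ converges to some $q_\infty\ll\pi_x$. A tight family of Gaussians has bounded parameters, so we may assume that $\mu$ and $\sigma$ converge. Let $A=\{k:\sigma_k\to0\}$ and $a=\lim\mu_A$.

The support of $q_\infty$ is $L=\{z_A=a\}$. Absolute continuity gives $\pi_x(L)>0$. It also gives $L\subseteq f^{-1}(x)$, because that set is closed and carries $\pi_x$. So $L$ is charged and (4) applies.

All explicit terms of (4) are nonnegative, and the second and third sum to at least $c\tau^2-C$. Hence $\tau$ is bounded. Since $\chi(s)\to\infty$ as $s\to0$, each $s_k$ is also bounded away from zero. ∎

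**Proof of Theorem 1.** Charged flats are disjoint, so their masses sum to at most one. Only finitely many can have $\Gamma(L)$ below a given bound, so the minimum is attained whenever a charged flat exists.

For any charged $L$, take $t=J^+\xi$ and $s_k=1/|J_k|$ in (4), with nearly optimal $q_k$ for $k\notin A$. This gives $\limsup G_\gamma(y_\gamma)\le\Gamma(x)$.

Conversely, suppose that $\liminf G_\gamma(y_\gamma)$ is finite, and choose encoders that attain it along a sequence. Proposition 1 supplies a charged flat with $\tau$ bounded, and (4) gives $\liminf G_\gamma(y_\gamma)\ge\Gamma(L)\ge\Gamma(x)$. In particular, the gap diverges when no charged flat exists.

Finally, if $\mathrm{KL}(q_\gamma\|\rho_\gamma)\to\Gamma(x)$, then $\Gamma(L)=\Gamma(x)$ and every other term of (4) tends to zero. These are the stated encoder limits. ∎

### B.2 Proof of Corollary 1

(a) Here $\kappa_k=0$, and both remaining terms of $\Gamma(L)$ are nonnegative.

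(b) The rank equals $r$ almost everywhere, so $r(x)=r$ almost surely. Suppose that $f$ depends on more than $r$ coordinates. By analyticity, the set where at most $r$ columns are nonzero is null, and hence $\pi_x$-null for almost every $x$. Every charged flat lies in this set, so none exists.

Otherwise $f(z)=h(z_A)$ with $|A|=r$. The rank-$r$ points of $h^{-1}(x)$ are isolated. By (2), countably many flats in $f^{-1}(x)$ carry $\pi_x$, so one of them is charged. By (a), $\Gamma=0$ almost surely exactly when $h(z_A)$ almost surely determines $z_A$ and $Dh(z_A)$ almost surely has orthogonal columns. Orthogonality extends everywhere by continuity.

(c) A weak limit of isotropic Gaussians is a point mass or has full support. Full support is impossible in Proposition 1 because $f$ is nonconstant. So the proof of Theorem 1 applies with only charged points, and with all $s_k$ equal in (4). The optimal common value satisfies $s^2=d/\operatorname{tr}J^\top J$, which gives the formula. The equality case follows from the arithmetic–geometric mean inequality for the eigenvalues of $J^\top J$. ∎

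### B.3 Proof of Theorem 2

We begin with an observation about any flat $\{z_A=a\}$ with $|A|=r$. A Lipschitz map has zero derivative almost everywhere on each level set [16, §3.1]. Apply this to $f(a,\cdot)$ and use (2). At $\pi_x$-almost every point $z$ of the flat,
$$f(z)=x,\qquad \partial_kf(z)=0\ \ (k\notin A),\qquad J(z):=(\partial_kf(z))_{k\in A}\text{ has rank }r,\tag{5}$$
and $f$ is differentiable there. Put $H=J^\top J$, so that $\mathrm{vol}=\sqrt{\det H}$ at these points.

**Upper bound.** Let $q$ be a grid law with $I(q)<\infty$, and put $v_k(z_k)=1/\mathbb E_q(H_{kk}\mid z_k)$. For $k\in A$, replace each atom $a_k$ of $q_k$ by $\mathcal N(a_k,v_k(a_k)/\gamma^2)$. The result $q^\gamma$ is a product density. By (5) and dominated convergence,
$$\gamma^2\mathbb E_{q^\gamma}|f-x|^2\to\sum_{k\in A}\mathbb E_q[H_{kk}v_k]=r.$$
The finitely many components of each mixture separate as $\gamma\to\infty$. By Fano's inequality, the entropy of the mixture is the entropy of its weights plus the mean entropy of its components, up to $o(1)$. Writing $q(z)$ for the $\mathcal H^{d-r}$-density of $q$, we get
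$$\Phi_\gamma(q^\gamma;x)=r\log\frac\gamma{\sqrt{2\pi}}+\mathbb E_q\log\frac q{p_0}-\frac12\sum_{k\in A}\mathbb E_q\log v_k+o(1).$$
Adding $\log Z_\gamma(x)$ and using Lemma 1 and (2) gives $\mathrm{KL}(q^\gamma\|\rho_{\gamma,x})\to I(q)$.

**Lower bound.** Let $\gamma_n\to\infty$ and $\rho_n=\rho_{\gamma_n,x}$. Let $q_n$ be product densities with $\mathrm{KL}(q_n\|\rho_n)\to\ell<\infty$. By (K), we may assume that $q_n$ converges to a product measure $q\ll\pi_x$. We must show that $\ell\ge\Gamma^\otimes(x)$.

*Step 1: exactly $r$ factors are atomic.* Split each factor of $q$ into its atomic and atomless parts, and expand the product. Consider a nonzero term whose atomic factors are indexed by $A$. It lives on countably many flats of dimension $d-|A|$, so (2) gives $|A|\le r$.

The support of this term is a product set contained in $f^{-1}(x)$, and the support of an atomless measure has no isolated points. At almost every point of the term, $f$ is differentiable with rank $r$, and therefore $\partial_kf=0$ for $k\notin A$. Hence $|A|\ge r$.

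All nonzero terms thus have $|A|=r$, so no factor has both parts. From now on, $A$ indexes the $r$ atomic factors.

*Step 2: restriction to finitely many atoms.* Fix $0<\delta<1/2$. Choose a finite product $\mathcal A=\prod_{k\in A}\mathcal A_k$ of sets of atoms with $q(z_A\in\mathcal A)>1-\delta$. Put
$$U_n=\{z:\operatorname{dist}(z_k,\mathcal A_k)<\eta_n\text{ for all }k\in A\}.$$
Here $\eta_n\to0$ so slowly that $\gamma_n\eta_n\to\infty$ and, eventually, $\theta_n:=q_n(U_n)\ge1-\delta$.

The conditional law $q_n'=q_n(\cdot\mid U_n)$ is a product. With $h_2$ the binary entropy, splitting over $U_n$ and its complement gives $\mathrm{KL}(q_n\|\rho_n)\ge\theta_n\mathrm{KL}(q_n'\|\rho_n)-h_2(\theta_n)$. Thus
$$\limsup\mathrm{KL}(q_n'\|\rho_n)\le\ell_\delta:=\frac{\ell+h_2(\delta)}{1-\delta}.$$

*Step 3: rescaling the posterior.* On $U_n$, write $z_A=a+u/\gamma_n$ with $a\in\mathcal A$ the nearest point, and put $b=z_{A^c}$. In the variables $(a,u,b)$, the measure $\rho_n|_{U_n}$ has density
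$$g_n=\mathbf 1_{\{|u|_\infty<\gamma_n\eta_n\}}\frac{e^{-\gamma_n^2|f(a+u/\gamma_n,b)-x|^2/2}\,p_0(a+u/\gamma_n,b)}{\gamma_n^rZ_{\gamma_n}(x)}.$$
At differentiability points $z=(a,b)$ satisfying (5), Lemma 1 gives
$$g_n\to g:=\frac{e^{-|J(z)u|^2/2}\,p_0(z)}{(2\pi)^{r/2}p(x)}.$$
Set $g=0$ elsewhere. By (2), $g$ is the density of $\pi_x|_{\{z_A\in\mathcal A\}}(dz)\,\mathcal N(0,H(z)^{-1})(du)$.

Weak convergence of $\rho_n$ gives $\limsup\int g_n\le\pi_x(z_A\in\mathcal A)=\int g$. Dominated convergence gives $\int(g-g_n)_+\to0$. Hence $g_n\to g$ in $L^1$.

*Step 4: passing to the limit.* The change of variables is injective and acts on each coordinate separately, so it preserves relative entropy and product structure. By (K), the images of $q_n'$ have a subsequential limit $Q$, again a product over $k$, with $\mathrm{KL}(Q\|g)\le\ell_\delta$.

The $(a,b)$-marginal $\tilde q$ of $Q$ is a grid law. Given $z=(a,b)$, the variables $u_k$ are independent, and the law $\nu_{k,z_k}$ of $u_k$ depends only on $z_k$. The chain rule gives
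$$\mathrm{KL}(Q\|g)=\mathrm{KL}(\tilde q\|\pi_x)+\mathbb E_{\tilde q}\,\mathrm{KL}\Big(\bigotimes_{k\in A}\nu_{k,z_k}\,\Big\|\,\mathcal N(0,H^{-1})\Big).$$
Since this is finite, the variances $v_k(z_k)$ of these laws lie in $(0,\infty)$. Gaussians maximize entropy at fixed variance, so the inner divergence is at least
$$\frac12\sum_{k\in A}\big(H_{kk}v_k-1-\log v_k\big)-\log\mathrm{vol}.$$
Condition the $k$th summand on $z_k$, and use $hv-1-\log v\ge\log h$. We obtain $\ell_\delta\ge I(\tilde q)\ge\Gamma^\otimes(x)$. Now let $\delta\to0$. ∎

### B.4 Proof of Theorem 3

Put $F=f-x$ and $\bar\alpha=\min(\alpha,1)$, so that $2\bar\alpha\ge\alpha$. The hypotheses imply
$$|F(z)|\ge c\min\{\operatorname{dist}(z,\mathcal F),1\}.\tag{6}$$

**The likelihood.** Fix $\hat z\in\mathcal F$, let $J=Df(\hat z)$, and take $\eta$ small. For $|u|\le\eta\gamma$, set $\Delta(u)=\frac12|\gamma F(\hat z+u/\gamma)|^2-\frac12|Ju|^2$. By Taylor's theorem, $\Delta$ is $\gamma^{-1}$ times an odd cubic, plus $O(\gamma^{-\alpha}(1+|u|)^6)$. The cubic is absent when $\alpha\le1$. By (6),
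$$e^{-|\gamma F|^2/2}=e^{-|Ju|^2/2}(1-\Delta)+O(\Delta^2e^{-c|u|^2}).$$
Also $p_0(\hat z+u/\gamma)=p_0(\hat z)+\gamma^{-1}\nabla p_0(\hat z)\cdot u+O(\gamma^{-2}|u|^2)$. Odd terms integrate to zero, and the region away from $\mathcal F$ contributes $O(e^{-c\gamma^2})$. Hence
$$\Big(\frac\gamma{\sqrt{2\pi}}\Big)^dZ_\gamma(x)=\sum_{z\in\mathcal F}\frac{p_0(z)}{\mathrm{vol}(z)}+O(\gamma^{-\alpha}).\tag{7}$$

**Localizing the encoder.** Let $s=\gamma\sigma$, $Y=\gamma F(\mu+\sigma\odot\varepsilon)$ and $v=\mathbb EY$. Define
$$\Psi=\Phi_\gamma(q;x)-d\log\frac\gamma{\sqrt{2\pi}}=\frac12\mathbb E|Y|^2-\sum_k\log s_k-\frac d2-\mathbb E_q\log p_0 .$$
Taking $\mu\in\mathcal F$ and $s_k=1$ shows that $\inf\Psi$ is bounded above.

Consider encoders with $\Psi\le C$. Then $\mathbb E_q|F|^2=O(\gamma^{-2}\log\gamma)$. By (6) they are tight, and their weak limits are Gaussians supported on the finite set $\mathcal F$. So $\sigma\to0$ and $\delta:=\operatorname{dist}(\mu,\mathcal F)\to0$.

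Gaussian integration by parts and Bessel's inequality give, for large $\gamma$,
$$\mathbb E|Y|^2\ge|v|^2+\sum_ks_k^2|\mathbb E_q\partial_kf|^2\ge|v|^2+c|s|^2 .$$
Since $p_0$ is bounded, $v$ is bounded and $s$ stays in a compact subset of $(0,\infty)^d$. Lipschitz continuity and (6) then give $\delta=O(1/\gamma)$. These sublevel sets are thus compact, so optimal encoders exist.

**Expanding the objective.** For such encoders, put $u=s\odot\varepsilon$. Taylor's theorem gives
$$Y=v+Df(\mu)u+\gamma^{-1}B(u)+R,\qquad v=\gamma F(\mu)+O(\gamma^{-\bar\alpha}).\tag{8}$$
Here $B$ is an even quadratic polynomial with mean zero and bounded coefficients, absent when $\alpha\le1$, and $\|R\|_{L^4}=O(\gamma^{-\alpha})$. The Lipschitz bound controls the Gaussian tail outside the neighbourhood where $f$ is $C^{1+\alpha}$. Similarly, $\log p_0(\mu+u/\gamma)$ differs from its first-order Taylor polynomial by $O(\gamma^{-2}|u|^2)$.

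Let $\Lambda=\sum_k\log|\partial_kf|-\log p_0$ and $\Lambda_*=\min_{\mathcal F}\Lambda$. The linear and quadratic terms of (8) are uncorrelated, so
$$\Psi=\tfrac12|v|^2+\sum_k\chi\big(s_k|\partial_kf(\mu)|\big)+\Lambda(\mu)+O(\gamma^{-\alpha}).$$
Take $\mu$ to minimize $\Lambda$ on $\mathcal F$, and $s_k=1/|\partial_kf(\mu)|$. This gives $\inf\Psi\le\Lambda_*+O(\gamma^{-\alpha})$.

For the reverse bound, (6) and (8) give
$$\delta\le C(|v|+\gamma^{-\bar\alpha})/\gamma.\tag{9}$$
Hölder continuity of $\Lambda$ yields
$$\Lambda(\mu)\ge\Lambda_*-C\delta^{\bar\alpha}\ge\Lambda_*-\tfrac14|v|^2-O(\gamma^{-\alpha}).$$
The last step uses $\delta=O(1/\gamma)$ when $\alpha\le1$, and (9) with Young's inequality when $\alpha>1$. Thus $\Psi\ge\Lambda_*+\frac14|v|^2-O(\gamma^{-\alpha})$. Together with (7), this proves the formula for the gap.

**The optimal encoder.** At an optimum, $|v|=O(\gamma^{-\alpha/2})$, so (9) gives $\delta=O(\gamma^{-1-\alpha/2})$. Since $\mathcal F$ is finite, the point $\hat z\in\mathcal F$ nearest to $\mu$ minimizes $\Lambda$ on $\mathcal F$ for large $\gamma$.

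For $g$ of polynomial growth, $\sigma_k\partial_{\sigma_k}\mathbb E_qg=\mathbb E[(\varepsilon_k^2-1)g]$. Stationarity in $\sigma_k$ and (8) therefore give
$$1=\tfrac12\mathbb E\big[(\varepsilon_k^2-1)|Y|^2\big]+O(\gamma^{-2})=s_k^2|\partial_kf(\mu)|^2+O(\gamma^{-\alpha}+|v|/\gamma).$$
Both $|v|/\gamma$ and $\delta^{\bar\alpha}$ are $O(\gamma^{-\alpha})$, which proves the variance formula.

**Sharpness.** Let $0<\alpha<2$. Choose a compactly supported $\varphi$, smooth away from zero, with $|\varphi'|\le1/2$ and $\varphi(t)=t|t|^\alpha$ near zero. Take the standard Gaussian prior, $x=0$, and
$$f(z)=(z_1+\varphi(z_1),\ z_1+z_2).$$
This is a bi-Lipschitz $C^{1+\alpha}$ bijection with contrast $\frac12\log2$ at the origin. For $\alpha>1$, both $f$ and $f^{-1}$ are $C^2$ with bounded first and second derivatives.

Let $M=\mathbb E|\varepsilon_1|^{2+\alpha}$ and $q=\mathcal N(0,\gamma^{-2}\operatorname{diag}(\frac12,1))$. Since $|\gamma\varphi(u/\gamma)|\le\min(|u|/2,\,C\gamma^{-\alpha}|u|^{1+\alpha})$, dominated convergence gives
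$$\begin{aligned}\log Z_\gamma(0)&=-2\log\gamma-M\gamma^{-\alpha}+o(\gamma^{-\alpha}),\\ \Phi_\gamma(q;0)&=2\log\gamma+\tfrac12\log2+2^{-1-\alpha/2}M\gamma^{-\alpha}+o(\gamma^{-\alpha}).\end{aligned}$$
Hence
$$G_\gamma(0)\le\tfrac12\log2-(1-2^{-1-\alpha/2})M\gamma^{-\alpha}+o(\gamma^{-\alpha}),$$
so the exponent $\alpha$ cannot be improved. Replacing $\varphi$ by $-\varphi$ in the expansion of $\Phi_\gamma$ shows that (1) also fails if its likelihood is read as the noiseless one.

For $\alpha=2$, take $\varphi=0$. The posterior is Gaussian with precision $S=\gamma^2Df^\top Df+I$, and
$$G_\gamma(0)=\tfrac12\log\frac{S_{11}S_{22}}{\det S}=\tfrac12\log2-\tfrac34\gamma^{-2}+O(\gamma^{-4}).\qquad∎$$

### B.5 Proof of Proposition 2

Fix a smooth nondecreasing function $S$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Define staircases by $S_n(t)=j-1+S(4^n(t-j))$ for $j\in\mathbb Z$ and $|t-j|\le\frac12$. Put
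$$\delta_n=2^{-4^n},\qquad\eta_n=\delta_n^n,\qquad f(z)=\sum_{n\ge2}\eta_nS_n(z/\delta_n).$$
For each $k$, the series $\sum_n\eta_n(4^n/\delta_n)^k$ converges, so $f$ is smooth with bounded derivatives. It is strictly increasing and onto.

The set $K=\{a\in[0,1]:\operatorname{dist}(a/\delta_n,\mathbb Z)\ge2\cdot4^{-n}\text{ for all }n\ge2\}$ has measure at least $2/3$. Fix $a\in K$, and let $x=f(a)$ and $F(h)=f(a+h)-x$. For large $n$ and $|h|\le\delta_n^{1/3}$, the terms of index below $n$ are constant, and
$$F(h)=\eta_n\big[S_n((a+h)/\delta_n)-S_n(a/\delta_n)\big]+O(\eta_n^4).$$

First take $\gamma=\delta_n^{1/2}/\eta_n$. Then $|\gamma F(\delta_n^{1/2}u)|^2=u^2+o(1)$ uniformly for $|u|\le\delta_n^{-1/6}$. Outside this range, monotonicity and the Lipschitz bound give $\frac12\delta_n^{-1/6}\le|\gamma F|\le C\gamma|u|$. Since $\log\gamma=o(\delta_n^{-1/3})$, the outer range is negligible both in $Z_\gamma(x)$ and in $\Phi_\gamma(\mathcal N(a,\delta_n);x)$. Therefore
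$$\log Z_\gamma=\log\big(\sqrt{2\pi\delta_n}\,p_0(a)\big)+o(1)=-\Phi_\gamma+o(1),$$
and the gap tends to zero along this sequence.

Next take $\gamma=\eta_n^{-2}$, and let $I_n=[j\delta_n,(j+1)\delta_n]$ contain $a$. Exclude the points within $4^{-n}\delta_n$ of its endpoints, which have total length $o(\delta_n)$. On the rest of $I_n$ we have $\gamma|F|=O(\eta_n^2)$, and on the rest of its complement $\gamma|F|\ge1/\eta_n$.

The posterior is thus within $o(1)$ in total variation of the uniform law on $I_n$. That law has a fixed positive distance from the set of Gaussians. By Pinsker's inequality, the gap stays bounded away from zero along this second sequence. So it has no limit on $f(K)$, and $P(f(K))>0$. ∎

## C Auxiliary results

Both lemmas hold under Assumption 1.

**Lemma 1 (Convergence of the posterior).** *For $P$-almost every $x$, we have $(\gamma/\sqrt{2\pi})^{r}Z_\gamma(x)\to p(x)$, and $\rho_{\gamma,y_\gamma}\to\pi_x$ weakly for every $y_\gamma=x+O(1/\gamma)$.*

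*Proof.* We use the differentiation theorem for Radon measures [16, §§1.6–1.7]. It says that $\nu(B(x,t))/\lambda(B(x,t))$ converges $\lambda$-almost everywhere to the density of the absolutely continuous part of $\nu$. It also says that $\lambda$-almost every point is a Lebesgue point of a given integrable function.

Write $M_r$ as a countable union of submanifolds $M$ of finite measure, and take $\lambda=\mathcal H^r|_M$ and $\nu=P$. For $r'\ne r$, the measure $P_{r'}$ is singular to $\lambda$. So, for $P$-almost every $x$,
$$P(B(x,t))\sim p(x)\,\omega_rt^r\qquad(t\to0),$$
where $r=r(x)$ and $\omega_r$ is the volume of the unit $r$-ball. In particular, $P(B(x,t))\le C_xt^r$ for all $t>0$. The first claim follows by dominated convergence in
$$Z_\gamma(x)=\int_0^\infty P(B(x,t/\gamma))\,te^{-t^2/2}\,dt.$$

Let $\psi$ range over a countable dense subset of $C_c(\mathbb R^d)$, and let $x$ be a $P$-Lebesgue point of every function $x'\mapsto\pi_{x'}(\psi)$. We have $Z_\gamma(y_\gamma)\ge cP(B(x,1/\gamma))\ge c'\gamma^{-r}$, and $|x'-y_\gamma|^2\ge\frac12|x'-x|^2-|x-y_\gamma|^2$. Hence
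$$|\rho_{\gamma,y_\gamma}(\psi)-\pi_x(\psi)|\le C\gamma^r\int e^{-\gamma^2|x'-x|^2/4}\,|\pi_{x'}(\psi)-\pi_x(\psi)|\,dP(x').$$
The integral of $|\pi_{x'}(\psi)-\pi_x(\psi)|$ over $B(x,t)$ is $o(t^r)$ as $t\to0$, and is $O(t^r)$ for all $t$. The same integration over radii shows that the right side tends to zero. Since $\pi_x$ is a probability measure, weak convergence follows. ∎

**Lemma 2 (Charged flats are regular).** *For $P$-almost every $x$, each charged flat $L=\{z_A=a\}$ has $|A|=r(x)$, and there is a matrix $J_L$ of full column rank with*
$$\sup_b|f(a+u,b)-x-J_Lu|=o(|u|)\qquad(u\to0).$$
*Distinct charged flats are disjoint.*

*Proof.* The case $A=\emptyset$ occurs only for constant $f$, where the claims are immediate. For $A\ne\emptyset$, let $E_A$ be the closed set of $a$ for which $f(a,\cdot)$ is constant, and put $h(a)=f(a,0)$.

Let $N_A\subseteq E_A$ consist of the points that are not density points of $E_A$, or at which $h$ is not differentiable. By the theorems of Lebesgue and Rademacher, $N_A$ is null. Thus $\pi_x(z_A\in N_A)=0$ for every $A$ and almost every $x$. For such $x$, every charged flat has $a\in E_A\setminus N_A$.

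Put $J_L=Dh(a)$. Since $a$ is a density point, for small $u$ there is $u'$ with $a+u'\in E_A$ and $|u-u'|=o(|u|)$. Lipschitz continuity gives, uniformly in $b$,
$$f(a+u,b)=h(a+u')+o(|u|)=x+J_Lu+o(|u|).$$
So $f$ is differentiable at every point of $L$, with columns $J_L$ on $A$ and zero columns elsewhere. Since $\pi_x(L)>0$, formula (2) implies that $\operatorname{rank}J_L=r$ and $\mathcal H^{d-r}(L)>0$. The first gives $|A|\ge r$, and the second gives $|A|\le r$.

Finally, if two charged flats meet, the nonzero columns of $Df$ at a common point determine both index sets. The two flats then coincide. ∎
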